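# Limits of finite-time convergence for linear distributed weighted least-squares estimation in networks with loops

Claude

*Autonomous unpublished manuscript*

**Keywords:** Distributed estimation; Weighted least squares; Finite-time convergence; Anonymous networks; Lower bounds

## Abstract

We study how fast the nodes of a network can compute their own components of a weighted least-squares estimate by communicating with their neighbors. If the network has no loops, a known method is exact after $D$ steps, where $D$ is the diameter. That method is linear in the measurements and anonymous, i.e., it uses no names for nodes or links. We determine what these two properties cost when loops are allowed, for deterministic methods on networks of bounded degree and bounded block size. The best worst-case convergence time of an anonymous linear method is $n^{\Theta(n)}$ on $n$ nodes, and it is doubly exponential in $D$. The lower bound holds with unlimited messages, memory and computation, for every condition number larger than one. Moreover, for a number of steps exponential in $n$, no such method has a better worst-case geometric rate than the Chebyshev iteration. If each node may number its own links, the best convergence time of a linear method lies between $\Omega(n\log n)$ and $O(n^6\log n)$, and it is singly exponential in $D$.

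## 1. Introduction

In power grids, sensor localization and other large-scale systems, each node is responsible for a few unknown parameters, and its measurements also involve those of nearby nodes. Marelli and Fu (2015) gave two methods by which every node obtains its own part of the global weighted least-squares (WLS) estimate. The first is a preconditioned Richardson iteration, which converges asymptotically on any network. The second is exact after a number of steps equal to the diameter, whatever the condition number, but it requires an acyclic network.

Methods for networks with loops can be classified according to what they give up. A first class gives up finite-time convergence. It includes Gaussian belief propagation, whose accuracy in the presence of loops is studied in Weiss and Freeman (2001) and Sui, Marelli, Fu, and Lu (2018). A second class uses node identities or a centralized design (Hendrickx, Jungers, Olshevsky, & Vankeerberghen, 2014; Sundaram & Hadjicostis, 2008). A third class processes the data nonlinearly, for instance by testing the rank of a Hankel matrix (Yang, George, Qin, Yi, & Wu, 2020; Yuan, Stan, Shi, Barahona, & Goncalves, 2013). The finite-time method of Marelli and Fu makes none of these concessions. It treats all nodes and links alike, and it is linear in the measurements, with gains computed from the model.

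In this paper we ask how fast a method with these features can be when the network has loops. The lower bounds known to us do not answer this question. For memoryless linear averaging with centrally designed weights, Hendrickx et al. (2014) found a graph of diameter two that needs three steps, but twice the diameter always suffices in their setting. For anonymous networks with arbitrary processing (Angluin, 1980; Hella et al., 2015), a node that knows $n$ learns all it can ever learn in $O(n)$ steps (Norris, 1995). Lower bounds on the convergence rate either need a dimension growing with the number of steps (Nemirovsky & Yudin, 1983; Scaman, Bach, Bubeck, Lee, & Massoulié, 2017), or forbid the gains to depend on the problem matrix (Arjevani & Shamir, 2016).

We consider deterministic methods, and networks with bounded degree and bounded block size. We first show that anonymous linear methods can converge in finite time on every network, and that their best worst-case convergence time is $n^{\Theta(n)}$. The hard networks have degree three, logarithmic diameter and any prescribed condition number larger than one. We then show that these methods cannot improve on the Chebyshev rate, in the worst case, for exponentially many steps. Finally, we show that polynomially many steps suffice once each node numbers its own links in an arbitrary way, although the time remains exponential in the diameter. Table 1 summarizes the results. The bounds are asymptotic, and we do not optimize their constants.

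**Table 1.** Best worst-case convergence time of a deterministic linear method, for fixed bounds $\Delta\ge3$ on the degree and $d$ on the block size.

| Networks | Labels | At most $n$ nodes | Diameter at most $D$ |
|---|---|---|---|
| Acyclic (Marelli & Fu, 2015) | None | $n-1$ | $D$ |
| General (by flooding) | Node identifiers | $\Theta(n)$ | $D$ or $D+1$ |
| General (Section 4) | Port numbers | $\Omega(n\log n)$, $O(n^6\log n)$ | $2^{\Theta(D)}$ |
| General (Section 3) | None | $n^{\Theta(n)}$ | $2^{2^{\Theta(D)}}$ |

Section 2 defines the problem and the class of methods. Section 3 treats anonymous methods, Section 4 treats methods with port numbers, and Section 5 concludes. The proofs are collected in the appendices.

**Notation 1.** We use $\|\cdot\|$ for the 2-norm, $^*$ for the conjugate transpose and $\log$ for the logarithm in base two. The Chebyshev polynomial $T_k$ is defined by $T_k(\cos\varphi)=\cos k\varphi$. Graphs are simple, and a graph is *cubic* if all its degrees equal three. The eigenvalues and the characteristic polynomial of a graph $G$ are those of its adjacency matrix $B_G$.

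## 2. Problem description

A network has $n\ge2$ nodes. Node $i$ has a parameter vector $x_i\in\mathbb C^{d_i}$ and a measurement
$$y_i=\sum_{j=1}^n A_{i,j}x_j+v_i, \tag{1}$$
where the noises $v_i\sim\mathcal N(0,R_i)$ are independent. After stacking (1) as $y=Ax+v$, with noise covariance $R$, the WLS estimate is
$$\hat x=\Psi^{-1}\alpha,\qquad \Psi=A^*R^{-1}A,\qquad \alpha=A^*R^{-1}y. \tag{2}$$
Nodes $i\ne j$ are *neighbors*, written $i\sim j$, if $\Psi_{i,j}\neq0$. The degree of Node $i$ is denoted by $\delta_i$. As in Marelli and Fu (2015, Assumption 11), Node $i$ holds $\alpha_i$ and its block row of $\Psi$, and it communicates with its neighbors. Throughout the paper we fix $\Delta\ge3$ and $d\ge1$.

**Assumption 2.** $A$ has full column rank, $R$ is positive definite, and the network is connected. Also, $\delta_i\le\Delta$ and $d_i\le d$ for all $i$.

In particular, every vector $\alpha$ arises from some measurement $y$. The next definition allows arbitrary processing of the model, and arbitrary linear processing of the data.

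**Definition 3.** In a *linear method*, Node $i$ keeps, for each $j\sim i$, a model variable $\theta_{i,j}(t)$ with values in an arbitrary set, and a data vector $z_{i,j}(t)$ of arbitrary finite dimension. Initially,
$$\theta_{i,j}(0)=(\Psi_{i,i},\Psi_{i,j},\Gamma,l_{i,j}),\qquad z_{i,j}(0)=\alpha_i .$$
Here $l_{i,j}$ is a label, and $\Gamma$ lists $n$ and the extreme eigenvalues of $\Psi$, with and without block Jacobi scaling.

At step $t\ge1$, Node $i$ sends $\theta_{i,j}(t-1)$ and $z_{i,j}(t-1)$ to Node $j$. Let $e_{i,j}=(\theta_{i,j}(t-1),\theta_{j,i}(t-1))$, let $E_i$ be the multiset $\{e_{i,k}:k\sim i\}$, and let $u_{i,j}$ stack $z_{i,j}(t-1)$ and $z_{j,i}(t-1)$. Node $i$ computes
$$\begin{aligned}
\theta_{i,j}(t)&=f_t(e_{i,j},E_i),\\
z_{i,j}(t)&=F^{(1)}_t(e_{i,j},E_i)\,u_{i,j}+\sum_{k\sim i}F^{(2)}_t(e_{i,j},e_{i,k},E_i)\,u_{i,k},\\
\hat x_i(t)&=\sum_{k\sim i}F^{(3)}_t(e_{i,k},E_i)\,u_{i,k}.
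\end{aligned} \tag{3}$$
The maps $f_t$ and the matrix-valued maps $F^{(1)}_t,F^{(2)}_t,F^{(3)}_t$ are arbitrary, subject to compatible dimensions. They are the same for all nodes and all networks.

**Definition 4.** The method is *anonymous* if all labels are zero. It *uses port numbers* if, for each $i$, the map $j\mapsto l_{i,j}$ is an arbitrary bijection from the neighbors of Node $i$ onto $\{1,\dots,\delta_i\}$. It *uses identifiers* if $l_{i,j}=i$.

**Definition 5.** The method is *exact at step $t$* on a network if $\hat x(t)=\hat x$ for all $\alpha$ and all admissible labels. Its *convergence time* on a class of networks is the first step from which it is always exact on all of them.

The finite-time method of Marelli and Fu (2015, Algorithm 4) is an anonymous linear method. So are loopy Gaussian belief propagation, the optimally scaled Richardson iteration with block Jacobi preconditioning, and the Chebyshev iteration.

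## 3. Anonymous methods

### 3.1. A family of test networks

For even $N$, let $\mathcal C_N$ be the set of connected cubic graphs with $N$ vertices and diameter at most $5\log N$. Let $\Lambda_N$ be the set of numbers in $(-3,3)$ that are eigenvalues of at least one graph in $\mathcal C_N$.

**Definition 6.** Fix $\kappa>1$ and an even $L\geq 2$. The *test network* of $G\in\mathcal C_N$ is obtained by replacing each edge of $G$ by a path with $L$ edges. The original vertices are its *branch nodes*. All parameters are scalar, and
$$\Psi=\frac{\kappa-1}{2}(\omega I-S),\qquad \omega=\frac{\kappa+1}{\kappa-1}, \tag{4}$$
where $S_{i,j}=(\delta_i\delta_j)^{-1/2}$ for adjacent nodes, and $S_{i,j}=0$ otherwise.

Matrix (4) results from (1) if each $x_i$ is measured with noise variance one, and $x_i/\sqrt{\delta_i}-x_j/\sqrt{\delta_j}$ is measured once per link with noise variance $2/(\kappa-1)$.

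A test network has $N(3L-1)/2$ nodes and diameter at most $L(5\log N+1)$. It is bipartite, so the extreme eigenvalues of $S$ are $\pm1$, and those of $\Psi$ are $1$ and $\kappa$. The diagonal of $\Psi$ is constant. Hence $\Gamma$ does not depend on $G$, and no positive diagonal preconditioner lowers the condition number below $\kappa$ (Forsythe & Straus, 1955).

The next lemma states that a single polynomial governs the error on all these networks. Its proof uses the covering argument of Angluin (1980).

**Lemma 7.** Fix $\kappa$, $L$, $N$, an anonymous linear method and a step $t$. There is a polynomial $q$, with $\deg q\le t+1$ and $q(\omega)=1$, having the following property. If $\lambda\in\Lambda_N$ and $3T_L(\xi)=\lambda$, then for some test network and some $\alpha\ne0$,
$$\|\hat x-\hat x(t)\|\ \ge\ |q(\xi)|\sqrt{\frac{9-\lambda^2}{36L}}\ \|\hat x\| . \tag{5}$$

It remains to find out how large and how dense $\Lambda_N$ is. We do so in Sections 3.2 and 3.3, respectively.

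### 3.2. Convergence time

Koval and Kwan (2023) obtain exponentially many graph spectra by decoding graphs from their numbers of closed walks. We also decode from closed walks. Since we must count individual eigenvalues, we then make a single eigenvalue carry all the decoded information.

**Lemma 8.** There is an absolute constant $c_0>0$ such that $|\Lambda_N|\ge N^{c_0N}$ for all large even $N$.

This gives our main lower bound.

**Theorem 9.** There are absolute constants $c>0$ and $n_0$ such that the following holds. Let $\kappa>1$, $n\ge n_0$ and $t\le n^{cn}$. Every anonymous linear method fails to be exact at step $t$ on some network with at most $n$ nodes, scalar parameters, degree at most three, diameter at most $10\log n$ and condition number $\kappa$.

For a matching upper bound we use the known device of cancelling one eigenvalue per step (Kibangou, 2012). The nodes cannot find the spectrum of $\Psi$, so they cancel the eigenvalues of every candidate for $\Psi$.

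---

**Algorithm 1 - anonymous WLS estimation:**

**Initialization:**

1. During $n$ steps, the nodes flood the set $\mathcal L$ of all nonzero blocks of $\Psi$.
2. Each node forms all positive definite matrices with $n\times n$ blocks, at most $\Delta$ nonzero off-diagonal blocks per block row, and all nonzero blocks in $\mathcal L$. Let $\mu_1<\dots<\mu_K$ be all their eigenvalues.
3. Node $i$ sets $\hat x_i(n)=0$.

**Main loop:** At step $t=n+k$, for $k=1,\dots,K$, Node $i$ computes
$$\hat x_i(t)=\hat x_i(t-1)+\mu_k^{-1}\big(\alpha_i-[\Psi\hat x(t-1)]_i\big).$$
The estimate is then kept constant.

---

**Theorem 10.** Algorithm 1 is an anonymous linear method. On networks with at most $n$ nodes satisfying Assumption 2, its convergence time is at most $n+d\,n^{(3\Delta+2)n+1}$.

### 3.3. Convergence rate

Theorem 9 concerns exact convergence. Approximate solutions come much sooner. If $\Psi$ has condition number $\kappa$, the Chebyshev iteration (Golub & Varga, 1961) gives
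$$\|\hat x-\hat x(t)\|\le2\rho^t\|\hat x\|,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}. \tag{6}$$
One might expect a better rate to become possible once information has crossed the network many times. The next two results rule this out for exponentially many steps. The lemma is proved by a greedy continued fraction, in the spirit of Shearer (1989).

**Lemma 11.** There is an absolute constant $\eta\in(0,1]$ such that, for all large even $N$, every point of $[-\eta,\eta]$ is within $(4/5)^{\lfloor N/756\rfloor}$ of $\Lambda_N$.

**Theorem 12.** Let $\kappa>1$ and $0<\rho_0<\rho$, with $\rho$ as in (6). There are $c>0$ and $n_0$, depending only on $\kappa$ and $\rho_0$, such that the following holds. For every $n\ge n_0$, every $t\le2^{cn}$ and every anonymous linear method, there is a test network with at most $n$ nodes, diameter at most $c^{-1}\log n$ and condition number $\kappa$, on which
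$$\|\hat x-\hat x(t)\|\ge c\,\rho_0^{\,t}\,\|\hat x\|$$
for some $\alpha\neq0$.

**Remark 13.** The entries of a test network have many coincidences. However, if the matrix mapping $\alpha$ to $\hat x(t)$ depends continuously on $\Psi$, as it does in belief propagation, then the failure in Theorem 9 persists under all small perturbations of the nonzero entries. This includes perturbations that make all diagonal entries distinct.

## 4. Methods with port numbers

Port numbers define two permutations of the directed links. The first sends $(i,j)$ to $(j,i)$. The second sends $(i,j)$ to the link of Node $i$ with the next port number, cyclically. A word $w$ in two letters then leads from a link $e$ to a link $e\cdot w$. A node cannot tell from the labels whether two words lead to the same link. The next lemma lets it nevertheless recover the data at the end of long words, linearly, from the data at the end of short ones.

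**Lemma 14.** For each $M\ge2$ there is an integer $\ell=O(M^6\log M)$ with the following property. For every word $w$ in two letters, there are scalars $c_{w,u}$ such that
$$\pi(w)=\sum_{|u|\le\ell}c_{w,u}\,\pi(u) \tag{7}$$
holds simultaneously for all substitutions $\pi$ of two $M\times M$ permutation matrices for the letters. Here $|u|$ is the length of the word $u$.

We take $M=\Delta n$, adding fixed points if there are fewer directed links. Then every vector-valued function $\phi$ of the links satisfies
$$\phi(e\cdot w)=\sum_{|u|\le\ell}c_{w,u}\,\phi(e\cdot u). \tag{8}$$
For a link $e=(j,k)$, write $\alpha(e)=\alpha_j$ and $\beta(e)=(\delta_j,d_j,\Psi_{j,j},\Psi_{j,k})$, with vectors and blocks padded by zeros to size $d$.

---

**Algorithm 2 - WLS estimation with port numbers:** Let $e$ be the link of Node $i$ with port number one.

1. During $\ell+1$ steps, Node $i$ collects $\alpha(e\cdot u)$ and $\beta(e\cdot u)$ for all $|u|\le\ell$.
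2. By (8), this determines $\beta(e\cdot w)$ for every word $w$, and hence the set $\mathcal L$. Node $i$ finds $\mu_1,\dots,\mu_K$ as in Algorithm 1, and the polynomial $p$ with $1-\xi p(\xi)=\prod_k(1-\xi/\mu_k)$.
3. Node $i$ writes $[p(\Psi)\alpha]_i$ as a finite combination of the vectors $\alpha(e\cdot w)$, evaluates it using (8), and keeps the result as its estimate.

---

**Theorem 15.** Algorithm 2 is a linear method using port numbers. On networks with at most $n$ nodes satisfying Assumption 2, its convergence time is $O(n^6\log n)$.

Port numbers do not bring the convergence time back to the diameter.

**Theorem 16.** There are absolute constants $c>0$ and $n_0$ such that the following holds. Let $\kappa>1$ be transcendental, $n\ge n_0$ and $t\le cn\log n$. Every linear method using port numbers fails to be exact at step $t$ on some network with at most $n$ nodes, scalar parameters, degree three, diameter at most $20\log n$ and condition number $\kappa$.

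**Corollary 17.** Consider the networks that satisfy Assumption 2 and have diameter at most $D$. As $D\to\infty$, the best convergence time of a linear method is $D$ or $D+1$ with identifiers, $2^{\Theta(D)}$ with port numbers, and $2^{2^{\Theta(D)}}$ for anonymous methods.

## 5. Conclusion

The acyclicity assumption in the finite-time method of Marelli and Fu (2015) cannot be removed at a moderate cost by redesigning its messages. On networks of bounded degree with loops, every deterministic method that remains linear and anonymous needs, in the worst case, a time doubly exponential in the diameter. Numbering the links of each node removes one exponential, and naming the nodes removes the other. Algorithms 1 and 2 serve to establish the upper bounds, and their local computations are too heavy for practical use. We have not determined the exact power of $n$ for methods with port numbers.

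## Appendix A. Proofs of Section 3

### A.1. Proof of Lemma 7

Let $\mathbb T$ be the infinite cubic tree with each edge replaced by a path with $L$ edges, and let $o$ be one of its branch nodes. Define $S_{\mathbb T}$ and the entries of $\Psi$ on $\mathbb T$ as in Definition 6, and give its nodes the list $\Gamma$ of the test networks. The recursions (3) can be run on $\mathbb T$. The output of $o$ at step $t$ is a linear functional $\Omega$ of the data within distance $t$ of $o$.

The automorphisms of $\mathbb T$ fixing $o$ leave $\Omega$ unchanged, and they act transitively on each sphere around $o$. Hence $\Omega$ is a combination of the sums over the spheres of radii $0,\dots,t$. For $k\le t$, the functional $a\mapsto[S_{\mathbb T}^ka]_o$ is also such a combination. It has a positive coefficient at radius $k$ and zero coefficients beyond it. These $t+1$ functionals thus form a basis, and $\Omega(a)=[p(S_{\mathbb T})a]_o$ for a polynomial $p$ of degree at most $t$.

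Let $i$ be a branch node of any test network. There is a covering map from $\mathbb T$ onto this network that sends $o$ to $i$. It maps the neighbors of each node bijectively onto those of its image. Lift $\alpha$ to $\mathbb T$ through this map. By induction in (3), every variable on $\mathbb T$ equals the variable at its image. Lifting also commutes with multiplication by $S$. Therefore
$$\hat x_i(t)=[p(S)\alpha]_i\quad\text{at every branch node of every test network.} \tag{A.1}$$
Put $q(\xi)=1-\frac{\kappa-1}{2}(\omega-\xi)p(\xi)$.

Now let $G\in\mathcal C_N$ and $B_Gf=\lambda f$, with $f\ne0$ real and $|\lambda|<3$. If $3T_L(\xi)=\lambda$, then $\xi=\cos\varphi$ with $\varphi$ real and $\cos L\varphi=\lambda/3$. At the $k$th node of the path replacing an edge $uv$, for $k=0,\dots,L$, define
$$h=\frac{f_u\sin (L-k)\varphi+f_v\sin k\varphi}{\sin L\varphi}.$$
At an interior node, the mean of $h$ over the two neighbors is $h\cos\varphi$. At a branch node $u$, the mean over the three neighbors is
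$$f_u\,\frac{\sin(L-1)\varphi+\cos L\varphi\,\sin\varphi}{\sin L\varphi}=f_u\cos\varphi .$$
Hence the vector $\hat x_i=\sqrt{\delta_i}\,h_i$ satisfies $S\hat x=\xi\hat x$. Take $\alpha=\Psi\hat x$. By (A.1), $\hat x_i-\hat x_i(t)=q(\xi)\hat x_i$ at the branch nodes, so
$$\|\hat x-\hat x(t)\|^2\ge3|q(\xi)|^2\|f\|^2.$$
On the other hand, $h^2\le2(f_u^2+f_v^2)/\sin^2L\varphi$, which gives
$$\|\hat x\|^2\le3\|f\|^2+\frac{12(L-1)\|f\|^2}{\sin^2L\varphi}\le\frac{12L\|f\|^2}{1-\lambda^2/9}.$$
The last two inequalities imply (5). ∎

### A.2. Proof of Lemma 8

We need the following embedding, which is based on the standard use of antisymmetric eigenvectors.

**Lemma 18.** Let $N\ge64$ be even. Let $H$ be a graph with at most $N/14$ vertices and degrees at most three, in which every vertex is within distance $\log N$ of a vertex of degree at most two. Then every eigenvalue of $H$ in $(-3,3)$ belongs to $\Lambda_N$.

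**Proof.** Let $H$ have $m$ vertices, and take two copies of it. For each vertex $v$, add $3-\deg v$ new vertices, called connectors, each adjacent to both copies of $v$. There are $W\le3m$ connectors.

The number $N'=N-2m-2W$ is even and at least $6m$. Grow breadth first a tree with $N'$ vertices whose internal vertices have degree three. It has $N'/2+1>W$ leaves, all within distance $\log N'$ of its center. Join the leaves in a cycle, subdivide $W$ edges of this cycle once, and match the $W$ new vertices to the connectors.

The result is a connected cubic graph with $N$ vertices. Each vertex is within distance $2\log N+3$ of the center, so the diameter is at most $4\log N+6\le5\log N$. If $B_Hf=\lambda f$, then the vector equal to $f$ on one copy, $-f$ on the other and zero elsewhere is an eigenvector with eigenvalue $\lambda$. ∎

For a graph $H$ with a root $o$, define the rational function
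$$g_H(\xi)=[(\xi I-B_H)^{-1}]_{o,o}=Q(\xi)/P(\xi), \tag{A.2}$$
where $P$ and $Q$ are the characteristic polynomials of $H$ and $H-o$. Its coefficient of $\xi^{-k-1}$ at infinity is the number of closed walks of length $k$ from $o$.

**Proof of Lemma 8.** Let $m=\lfloor N/518\rfloor$, let $s$ be the largest power of two not exceeding $m^{1/5}$, and let $K=\lfloor m/(4s)\rfloor$.

*Step 1: many different functions $g_H$.* For $j=0,\dots,s-1$, put $a_j=j+2sj^2\le2s^3$. The sum $a_i+a_j$ determines $i+j$ and $i^2+j^2$, and hence the pair $\{i,j\}$. We build $H$ as follows.

1. Join the root $o$ to the top of a complete binary tree with leaves $0,\dots,s-1$.
2. Attach to leaf $j$ a chain of $2s^3$ cells. A cell consists of an edge from the current end of the chain to a new vertex $b$, followed by one or two paths of length two from $b$ to a new end. In chain $j$, exactly $a_j$ cells have two paths.
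3. Prolong each chain by a path with $2K$ new vertices. Let $w_{k,j}$ be the $(2k)$th of these vertices on chain $j$.
4. For each $k=1,\dots,K$, choose a perfect matching $\mathcal M_k$ of $\{0,\dots,s-1\}$, and join $w_{k,i}$ to $w_{k,j}$ whenever $\{i,j\}\in\mathcal M_k$.

All degrees are at most three, and $o$ has degree one. For large $N$, the number of vertices is at most $2s+8s^4+2Ks\le m$.

The distance $r_k$ from $o$ to $w_{k,j}$ depends neither on $j$ nor on the matchings, and there are $2^{a_j}$ shortest paths. A closed walk of length $2r_k+1$ from $o$ cannot reach the edges of $\mathcal M_{k+1},\dots,\mathcal M_K$. If it uses an edge of $\mathcal M_k$, it consists of a shortest path, that edge, and a shortest path back. Hence the number of closed walks of this length is
$$2\sum_{\{i,j\}\in\mathcal M_k}2^{a_i+a_j}$$
plus a term depending only on $\mathcal M_1,\dots,\mathcal M_{k-1}$. The binary expansion of the displayed sum determines $\mathcal M_k$. By induction on $k$, $g_H$ determines all the matchings.

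*Step 2: one eigenvalue determines $g_H$.* Choose $h$ with $2m\le3^{h-1}<6m$. Form $H'$ by joining $o$ to one end of each of two new paths with $3^h-1$ vertices. Then $H'$ has at most $37m\le N/14$ vertices and degrees at most three. Each of its vertices is within distance $1+\log s$ of a vertex of degree at most two. Thus Lemma 18 applies to $H'$.

The characteristic polynomial $U_k$ of the path with $k$ vertices satisfies $U_{k+1}=\xi U_k-U_{k-1}$, with $U_0=1$ and $U_1=\xi$. Hence consecutive $U_k$ have no common root, and
$$(\zeta-\zeta^{-1})\,U_k(\zeta+\zeta^{-1})=\zeta^{k+1}-\zeta^{-k-1}. \tag{A.3}$$
Put $U=U_{3^h-1}$ and $V=U_{3^h-2}$. Taking the Schur complement at $o$ shows that the characteristic polynomial of $H'$ is $U\cdot(PU-2QV)$.

Let $\zeta$ be a primitive $3^h$th root of unity in an algebraic closure of $\mathbb F_2$. The order of $2$ modulo $3^h$ is $2\cdot3^{h-1}$, and this is the degree of $\zeta$ over $\mathbb F_2$. Hence $\zeta+\zeta^{-1}$ has degree at least $3^{h-1}\ge2m$. By (A.3) it is a root of $U$, and thus of $PU-2QV$, modulo two. It follows that one of the monic irreducible factors of $PU-2QV$ over $\mathbb Z$ has degree at least $2m$. Let $\lambda_H$ be a root of this factor. It is an irrational eigenvalue of $H'$, so $\lambda_H\in\Lambda_N$.

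Suppose that $\lambda_H=\lambda_{\tilde H}=\lambda$ for two choices of the matchings. Then $PU=2QV$ and $\tilde PU=2\tilde QV$ at $\lambda$, while $U(\lambda)$ and $V(\lambda)$ are not both zero. Therefore $P\tilde Q-\tilde PQ$ vanishes at $\lambda$. This integer polynomial has degree less than $2m$, so it is zero. Hence $g_H=g_{\tilde H}$, and the matchings coincide by Step 1.

There are at least $(s/2)!$ perfect matchings of $s$ points. We conclude that
$$\log|\Lambda_N|\ge K\log\,(s/2)!\ge\Big(\frac1{40}-o(1)\Big)m\log m .\qquad∎$$

### A.3. Proofs of Theorems 9 and 10

**Proof of Theorem 9.** Take $L=2$, and let $N$ be the largest even integer with $5N/2\le n$. The test networks have diameter at most $10\log N+2\le10\log n$. Suppose that a method is exact at step $t$ on all of them. By Lemma 7, the nonzero polynomial $q$ vanishes whenever $3T_2(\xi)\in\Lambda_N$. By Lemma 8,
$$t+1\ge|\Lambda_N|\ge N^{c_0N}.$$
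This contradicts $t\le n^{cn}$ if $c=c_0/3$ and $n$ is large. ∎

**Proof of Theorem 10.** The initialization uses only model variables, and the main loop has the form (3). After $n$ steps all nodes know $\mathcal L$, so they obtain the same list $\mu_1,\dots,\mu_K$. This list contains the eigenvalues of $\Psi$. Hence
$$\hat x-\hat x(n+K)=\prod_{k=1}^K\big(I-\mu_k^{-1}\Psi\big)\,\hat x=0 .$$
Since $|\mathcal L|\le n^2$, a block row of a candidate can be chosen in at most $n^2(1+(n-1)n^2)^\Delta\le n^{3\Delta+2}$ ways. Each candidate has at most $dn$ eigenvalues, so $K\le d\,n^{(3\Delta+2)n+1}$. ∎

### A.4. Proof of Lemma 11

Let $H_1$ be a triangle with one vertex as its root. To form $H_{k+1}$, join a new root to a new vertex $b$, and join $b$ to the roots of a copy of $H_k$ and a copy of $H_1$. Then $H_k$ has $5k-2$ vertices and degrees at most three, and its root has degree at most two. The functions $g_k=g_{H_k}$ in (A.2) satisfy
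$$g_1=\frac{\xi-1}{(\xi-2)(\xi+1)},\qquad g_{k+1}=\Big(\xi-\frac1{\xi-g_k-g_1}\Big)^{-1}.$$
By induction, $g_k$ is regular at zero and $g_k(0)=k/2$. Choose $\eta\in(0,1]$ such that
$$|g_k(\lambda)-\lambda-k/2|\le1/20\qquad\text{for }|\lambda|\le\eta,\ 1\le k\le11. \tag{A.4}$$

Fix $|\lambda|\le\eta$. Since $\lambda$ is not a pole of $g_k$, the unit vector $\mathbf e$ at the root of $H_k$ is orthogonal to the kernel of $\lambda I-B_{H_k}$. By the spectral theorem, there is a vector $f_k$ with $(\lambda I-B_{H_k})f_k=\mathbf e$ whose root entry is $g_k(\lambda)$.

Let $m=\lfloor N/756\rfloor$. We choose indices $k_1,\dots,k_m\in\{1,\dots,11\}$ such that the numbers
$$r_1=g_{k_1}(\lambda)-\lambda,\qquad r_j=g_{k_j}(\lambda)-\lambda-1/r_{j-1} \tag{A.5}$$
lie in $[1/5,4/5]$. For $j=1$ take $k_1=1$. Given $r_{j-1}$, the number $1/r_{j-1}+1/2$ lies in $[7/4,11/2]$, so it is within $1/4$ of some admissible $k_j/2$. Then (A.4) gives $|r_j-1/2|\le3/10$, as required.

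Let $H$ be a path $v_1,\dots,v_m$ in which each $v_j$ is joined to the root of its own copy of $H_{k_j}$. Put $u_1=1$ and $u_{j+1}=-r_ju_j$. Let $f$ equal $u_j$ at $v_j$, and $u_jf_{k_j}$ on the attached copy. Then $(\lambda I-B_H)f$ vanishes on all the copies. By (A.5), it vanishes at $v_1,\dots,v_{m-1}$ and equals $u_{m+1}$ at $v_m$. Since $\|f\|\ge1$ and $|u_{m+1}|\le(4/5)^m$, the graph $H$ has an eigenvalue within $(4/5)^m$ of $\lambda$.

Finally, $H$ has at most $54m\le N/14$ vertices, and each of them is within a bounded distance of a vertex of degree two. The result follows from Lemma 18. ∎

### A.5. Proof of Theorem 12

We use the inequalities of Markov and Chebyshev (Rivlin, 1990). If a polynomial $\Phi$ has degree at most $k$ and $|\Phi|\le M$ on $[-\eta,\eta]$, then
$$|\Phi'|\le k^2M/\eta\ \text{ on }[-\eta,\eta],\qquad |\Phi(\lambda)|\le M(2\lambda/\eta)^k\ \text{ for }\lambda\ge\eta. \tag{A.6}$$
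For complex coefficients, these follow by multiplying $\Phi$ by a unimodular constant and taking real parts.

Choose an even $L$ with $(\eta/6)^{1/L}\rho\ge\rho_0$. Let $N$ be the largest even integer with $N(3L-1)/2\le n$, and let $q$ be given by Lemma 7. Since $\omega=(\rho+\rho^{-1})/2$, the number $\lambda_0=3T_L(\omega)$ lies in $(3,3\rho^{-L}]$. Define
$$b(\xi)=\frac{T_L(\xi)-T_L(\omega)}{(\xi-\omega)\,T_L'(\omega)},\qquad \Phi(\lambda)=\sum_{\xi:\ 3T_L(\xi)=\lambda}q(\xi)\,b(\xi),$$
where the roots are counted with multiplicity.

The function $\Phi$ is a symmetric polynomial in these roots, so it is a polynomial in $\lambda$. The roots are $O(|\lambda|^{1/L})$ for large $\lambda$, and $\deg(qb)\le t+L$. Hence $\deg\Phi\le k:=\lfloor t/L\rfloor+1$. Also $\Phi(\lambda_0)=1$, because $b$ equals one at $\omega$ and vanishes at the other roots of $3T_L(\xi)=\lambda_0$. Let $M$ be the maximum of $|\Phi|$ on $[-\eta,\eta]$. By (A.6),
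$$M\ge(\eta\rho^L/6)^k\ge\rho_0^{\,Lk}\ge\rho_0^{\,t+L}.$$

Put $\epsilon=(4/5)^{\lfloor N/756\rfloor}$. If $c$ is small and $n$ is large, then $t\le2^{cn}$ implies $4\epsilon k^2\le\eta$. Applying Lemma 11 on $[-\eta+\epsilon,\eta-\epsilon]$ shows that every point of $[-\eta,\eta]$ is within $2\epsilon$ of $\Lambda_N\cap[-\eta,\eta]$. By (A.6), some $\lambda$ in this set satisfies $|\Phi(\lambda)|\ge M/2$.

All $L$ roots of $3T_L(\xi)=\lambda$ lie in $[-1,1]$. Hence one of them satisfies $|q(\xi)|\ge M/(2C)$, where $C=L\max_{[-1,1]}|b|$. Since $|\lambda|\le1$, Lemma 7 gives a test network and a vector $\alpha\neq0$ with
$$\|\hat x-\hat x(t)\|\ge\frac{\rho_0^{\,L}}{2C}\sqrt{\frac{2}{9L}}\ \rho_0^{\,t}\,\|\hat x\| .$$
This network has diameter at most $5L\log n$. The constants $L$ and $C$ depend only on $\kappa$ and $\rho_0$, so the result follows after decreasing $c$. ∎

## Appendix B. Proofs of Section 4

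**Proof of Lemma 14.** Each substitution $\pi$ generates a finite group, so it splits into irreducible representations over $\mathbb C$. Let $\pi_1,\dots,\pi_J$ be the inequivalent ones that occur in some $\pi$. Their dimensions are at most $M$, and $J\le M(M!)^2$. We extend them linearly to noncommutative polynomials in the two letters. Put
$$\ell=3M^4+2M^5\lceil\log J\rceil=O(M^6\log M).$$
We show that
$$\sum_{j=1}^J\operatorname{tr}\big(X_j\pi_j(u)\big)=0\quad\text{for all }|u|\le\ell \tag{B.1}$$
forces all the matrices $X_j$ to vanish. The tuples $(\pi_1(u),\dots,\pi_J(u))$ with $|u|\le\ell$ then span all tuples of matrices of these sizes, and (7) follows.

*Step 1: short words.* The span of the words of length at most $r$ grows strictly with $r$ until it equals the generated algebra. By Burnside's theorem, the algebra generated in $\pi_j$ is the full matrix algebra, so it is spanned by words of length less than $M^2$. If $j\ne j'$, then $\pi_j$ and $\pi_{j'}$ have different characters. The same growth argument for $\pi_j\oplus\pi_{j'}$ shows that these differ on a word $w$ with $|w|<2M^2$.

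The eigenvalues of every $\pi_i(w)$ are roots of unity of order at most $M$, and there are at most $M^2$ such roots. One of them has different multiplicities in $\pi_j(w)$ and $\pi_{j'}(w)$. Let $f$ be its Lagrange interpolation polynomial on these roots, evaluated at $w$. Then
$$\deg f\le2M^4,\qquad \operatorname{tr}\pi_i(f)\in\{0,\dots,M\}\ \text{ for all }i,\qquad \operatorname{tr}\pi_j(f)\ne\operatorname{tr}\pi_{j'}(f). \tag{B.2}$$

*Step 2: isolating one dimension.* Suppose that (B.1) holds and some $X_j\ne0$. Let $m$ be the largest dimension for which this happens, and put $k=m^2$. Consider the Capelli polynomial
$$C(a;b)=\sum_{\sigma\in S_k}\operatorname{sgn}(\sigma)\,b_0\,a_{\sigma(1)}\,b_1\cdots a_{\sigma(k)}\,b_k .$$
It is alternating in $a_1,\dots,a_k$, so it vanishes on matrices of order less than $m$.

On matrices of order $m$ it takes every matrix unit $E_{p,q}$ as a value. Indeed, let $a_\nu=E_{p_\nu,q_\nu}$ run through all matrix units, and take $b_0=E_{p,p_1}$, $b_k=E_{q_k,q}$ and $b_\nu=E_{q_\nu,p_{\nu+1}}$ otherwise. Only the identity permutation contributes.

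By multilinearity and Step 1, we can therefore choose words $a_\nu,b_\nu$ of length less than $M^2$ such that the numbers
$$z_j=\operatorname{tr}\big(X_j\,\pi_j(C(a;b))\big)$$
are not all zero. Let $Z=\{j:z_j\ne0\}$. Every $\pi_j$ with $j\in Z$ has dimension $m$, and $\deg C(a;b)\le3M^4$.

*Step 3: multiplying by traces.* We use an identity from the theory of polynomial identities, associated with Razmyslov (see Drensky & Formanek, 2004). For $m\times m$ matrices,
$$\sum_{\nu=1}^kC(a_1,\dots,fa_\nu,\dots,a_k;b)=m\operatorname{tr}(f)\,C(a;b). \tag{B.3}$$
It holds because $C$ is alternating and $k$-linear on a space of dimension $k$, on which the map $a\mapsto fa$ has trace $m\operatorname{tr}f$.

Each term on the left of (B.3) is again a Capelli expression. Hence it vanishes in dimensions less than $m$, and (B.3) can be applied to it again. Doing so with polynomials $f_1,\dots,f_r$ and inserting the result in (B.1), we obtain
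$$\sum_{j\in Z}z_j\prod_{i=1}^r\operatorname{tr}\pi_j(f_i)=0\qquad\text{whenever}\quad 3M^4+\sum_{i=1}^r\deg f_i\le\ell. \tag{B.4}$$
This includes the case $r=0$.

*Step 4: isolating one representation.* Start with the set $Z$. While the current set has at least two elements, use (B.2) to choose $f$ such that $j\mapsto\operatorname{tr}\pi_j(f)$ is not constant on it. Keep only the indices taking the least frequent of the attained values. This at least halves the set and leaves it nonempty. The indicator of the kept value is a polynomial of degree at most $M$ in $\operatorname{tr}\pi_j(f)$.

After at most $\log J$ rounds, one index $j_0$ remains. The product of the indicators equals one at $j_0$ and zero elsewhere on $Z$. It is a combination of products of at most $M\log J$ traces of polynomials of degree at most $2M^4$. By (B.4), $z_{j_0}=0$, which is a contradiction. ∎

**Proof of Theorem 15.** The nodes know their degrees after one step. The values attached to words of length $r+1$ from a link $(i,j)$ are those attached to words of length $r$ from $(j,i)$ or from the next link of Node $i$. Hence item 1 of Algorithm 2 can be carried out by (3) in $\ell+1$ steps, with $\beta$ stored in the model variables and $\alpha$ in the data vectors.

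The network is connected, so every link has the form $e\cdot w$. Item 2 thus recovers $\mathcal L$, and $p(\Psi)=\Psi^{-1}$ as in the proof of Theorem 10.

The vector $[p(\Psi)\alpha]_i$ is a finite sum over walks from Node $i$, with pauses allowed. Each term is a coefficient of $p$, times the product of the blocks along the walk, times the data at its end. A move from a node of degree $\delta$ is described uniquely by advancing the port $r$ times, with $0\le r<\delta$, and then reversing the link. Hence the values $\beta(e\cdot w)$ determine the coefficient of each $\alpha(e\cdot w)$ in this sum. By (8), the sum is a linear function of the collected data, with coefficients depending only on model variables. It equals $\hat x_i$, and $\ell=O((\Delta n)^6\log(\Delta n))$. ∎

**Proof of Theorem 16.** Let $N$ be the largest even integer with $2N\le n$. For $G\in\mathcal C_N$, let $G'=G$ if $G$ is bipartite, and let $G'$ be its bipartite double cover otherwise. Then $G'$ is connected, bipartite and cubic, it has $N$ or $2N$ vertices, and it has all the eigenvalues of $G$. It is covered by two balls of radius $5\log N$, so its diameter is at most $20\log N+1\le20\log n$. On $G'$ take
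$$\Psi=\frac{\kappa-1}{6}(3\omega I-B_{G'}).$$
This matrix arises from (1) in the same way as (4), and its extreme eigenvalues are $1$ and $\kappa$.

By König's theorem, the edges of $G'$ split into three perfect matchings. Use the index of the matching as the port number at both ends of each edge. By induction in (3), $\theta_{i,j}(t)$ depends only on $t$, the port number and the number of nodes. It follows that
$$\hat x_i(t)=\sum_w\gamma_w\,\alpha_{i\cdot w},$$
where $w$ runs over the sequences of at most $t$ port numbers without immediate repetitions, and $i\cdot w$ is the node reached by following $w$. There are fewer than $3\cdot2^t$ such sequences. The gains $\gamma_w$ depend on the network only through its number of nodes.

Suppose that the method is exact at step $t$ on all these networks. Then $[\Psi^{-1}]_{i,i}$ is the sum of the $\gamma_w$ with $i\cdot w=i$. Hence all the numbers $\operatorname{tr}\Psi^{-1}$ lie in one vector space over $\mathbb Q$ of dimension at most $6\cdot2^t$. On the other hand,
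$$\operatorname{tr}\Psi^{-1}=\frac6{\kappa-1}\,\phi_G(3\omega),\qquad \phi_G(\xi)=\operatorname{tr}(\xi I-B_{G'})^{-1}\in\mathbb Q(\xi).$$
Since $3\omega$ is transcendental, the functions $\phi_G$ also span a space over $\mathbb Q$ of dimension at most $6\cdot2^t$. Choose a basis among them. Every point of $\Lambda_N$ is a pole of some $\phi_G$, and therefore of some basis element. Each basis element has at most $2N$ poles. By Lemma 8,
$$12N\,2^t\ge|\Lambda_N|\ge N^{c_0N}.$$
This contradicts $t\le cn\log n$ if $c=c_0/3$ and $n$ is large. ∎

**Proof of Corollary 17.** With identifiers, flooding delivers $\Psi$ and $\alpha$ to every node in $D+1$ steps. At least $D$ steps are needed on a path with scalar parameters, since the corner entry of $\Psi^{-1}$ is nonzero. A network of diameter at most $D$ has at most $\Delta^{D+1}$ nodes, so the other two upper bounds follow from Theorems 10 and 15. The lower bounds follow from Theorems 9 and 16 with $n=\lfloor2^{D/20}\rfloor$. ∎
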